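\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{The performance of the best learner with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a constant factor, the time taken by the fastest
learner with $M$ bits of memory in the random overlap model of
Komarova and Rivin. Suppose that there are $n$ concepts, that a word
occupies $b$ bits, and that the density of overlaps vanishes to order
$\beta>0$ at $1$. When $M$ and $b$ exceed suitable multiples of
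$\log n$, this time is of order
$n^{1/(1+\beta)}+nM^{-1}(1+M/b)^{-\beta}$. The lower bound applies to
all algorithms, and comes from an inequality valid for arbitrary
overlaps.
\end{abstract}
\maketitle

\section*{Introduction}

Mathematical models of language acquisition \cite{knn,nkn} describe
the student by two extreme algorithms, the \emph{memoryless learner}
and the \emph{batch learner}, with the understanding that a real
student lies somewhere in between. The speed of the first was found
by Komarova and Rivin \cite{kr1,kr2}, and that of the second by Rivin
\cite{rivin}. Their work leaves open what happens between the
extremes. How fast can one learn with a given amount of memory, and
how much memory does the speed of the batch learner really require?

We answer both questions for the three families of overlap
distributions treated in \cite{rivin}. Here is the main result; the
definitions are in Section \ref{model}.

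\begin{itheorem}\label{main}
Let the overlaps of $n$ independent concepts be drawn independently
from a density $f$ which is bounded near $0$ and satisfies
$f(1-x)\sim cx^\beta$ as $x\to0$, where $c>0$ and $\beta>-1$. Let the
vocabulary have $W=2^b$ words, and let $N(M)$ be the least number of
words from which a student with $M$ bits of memory can learn the
concept with probability $2/3$.

For each $\delta>0$ there is a $C=C(f,\delta)$ with the following
property. If $n\ge C$ and $W\ge n^C$, then with probability at least
$1-\delta$ over the choice of the concepts, simultaneously for all
$M\ge200\log_2n$, the number $N(M)$ is within a factor $C$ of
\begin{itemize}
\item $\displaystyle n^{1/(1+\beta)}+\frac{n}{M\,(1+M/b)^{\beta}}$,
if $\beta>0$;
\item $n$, if $\beta=0$;
\item $n^{1/(1+\beta)}$, if $-1<\beta<0$.
\end{itemize}\end{itheorem}

Thus for $\beta>0$ the time falls like $1/M$ until the memory can hold
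one word, and then like $1/M^{1+\beta}$ until it reaches the time of
the batch learner.

The paper is organized as follows. The rest of this Introduction
describes the algorithms and the idea of the proof. Section
\ref{model} sets up the model and states a theorem for arbitrary
overlaps, and Section \ref{prev} reviews earlier work. The upper bound
is proved in Section \ref{upper}, and the lower bound in Sections
\ref{indep}--\ref{lower}. Theorem \ref{main} is deduced in Section
\ref{random}, and Section \ref{compare} compares the learners.

\subsection*{The classical learners}
A teacher utters random words which refer to one of the concepts
$R_0,\dots,R_n$. The memoryless learner holds one guess, and replaces
it at random when a word refutes it. The learner \emph{with full
memory} does the same, but avoids the guesses already refuted. The
batch learner retains every word, and waits until just one concept is
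consistent with all of them.

\subsection*{Learning with $M$ bits}
The optimal algorithm turns out to be a hybrid. It fills half of its
memory with words. It uses the other half to test, about $M$ at a
time, the concepts which survive those words.

The work lies in showing that nothing does better. A stored word
carries information about all $n$ concepts at once. The student can
also exchange stored words for new ones at every step, compress them
in any way, and tailor his program to the concept class. We show that
any pair of his states has a \emph{core} of $O(M/b)$ words, and that
the remaining words are worth only $O(M)$ concepts, in the sense of
squared Hellinger distance. Adding these errors along the stream by
the triangle inequality would lose a square root. We add them along a
binary tree of time intervals instead, where each error is multiplied
by an increment of a bounded martingale. This loses only a constant
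factor.

\section{The mathematical model}\label{model}

The vocabulary $\mathcal W$ is a set of $W$ words, and $b=\log_2W$. A
concept is identified with the set of words which refer to it. As in
\cite{rivin}, we take $R_0$ to be the whole space $\mathcal W$. We are
given \emph{overlaps} $p_1,\dots,p_n\in(0,1)$, where $n\ge2$, and we
write $\gamma_i=1-p_i$. The \emph{independence hypothesis} of
\cite{rivin} takes the following form: each word is placed in $R_i$
with probability $p_i$, independently for all words and all $i$. We
always assume that
\begin{equation}\label{size}
n,\quad 1/p_i,\quad 1/\gamma_i\ \le\ W^{1/1000},
\end{equation}
and that $W$ is sufficiently large. There is no upper bound on $W$. We
have not tried to optimize numerical constants. Outside Theorem
\ref{main} and Section \ref{random}, the letters $c$ and $C$ denote
positive absolute constants, and $o(1)$ refers to $W\to\infty$.

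If the target is $R_i$, the teacher utters independent uniform words
$w_1,\dots,w_T$ from $R_i$. We write $\PP_i$ and $\EE_i$ for the
corresponding probability and expectation, and omit the index when
$i=0$.

\begin{definition}
A \emph{student with $M$ bits} has states $y_t\in\{0,1\}^M$, where
$y_0$ is fixed and $y_t=g_t(y_{t-1},w_t)$. His answer is a function of
$y_T$. All these functions are arbitrary, and may depend on the class
$R_0,\dots,R_n$ and on the $p_i$. A randomized student is a
probability distribution on such students. We let $N(M)$ be the least
$T$ for which some randomized student with $M$ bits names the target
with probability at least $2/3$, whichever of the $n+1$ concepts it is.
\end{definition}

This is the usual branching program model of bounded memory. Put
\[
S_j=\sum_{i=1}^np_i^j,\qquad B=\min\{j\in\mathbb N: S_j\le1/2\}.
\]
In the model of \cite{rivin}, the batch learner has finished after $j$
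words with probability $\prod_i(1-p_i^j)$. This lies between $1-S_j$
and $e^{-S_j}$, so $B$ is the order of the batch learning time.

\begin{theorem}\label{general}
Let the overlaps be any numbers satisfying \eqref{size}. With
probability $1-o(1)$ over the choice of the concepts, for all
$M\ge200\log_2n$,
\[
c\Bigl(B+\frac1M\max_{\ell\ge1}\,\ell\,S_{\ell+\lfloor20M/b\rfloor}\Bigr)
\le N(M)\le
C\Bigl(B+\frac1M\sum_{j\ge\lfloor M/(4b)\rfloor}S_j\Bigr).
\]
\end{theorem}

We record some elementary facts. For real $x\ge1$,
\begin{equation}\label{elem}
S_{xj}\le S_j^x,\qquad 1/\gamma_i\le2B,\qquad\sum_{j\ge B}S_j\le B.
\end{equation}
The second inequality follows from $1-B\gamma_i\le p_i^B\le1/2$, and
it implies the third. By \eqref{size}, both $B$ and $\sum_{j\ge0}S_j$
are at most $W^{1/300}$. By the Chernoff bound, with probability
$1-o(1)$ all concepts are nonempty and
\begin{equation}\label{overlap}
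\left|\frac{|R_i\cap R_j|}{|R_j|}-p_i\right|\le p_iW^{-1/3}
\qquad(i\ge1,\ j\ge0,\ i\ne j).
\end{equation}
We assume \eqref{overlap} from now on.

\begin{remark}\label{gap}
Cutting the sum into dyadic blocks and using \eqref{elem} gives
\[
\sum_{j>k}S_j\le B+(1+\log_2B)\max_{\ell\ge1}\,\ell\,S_{\ell+k}.
\]
So for arbitrary overlaps and $M\ge4b$, the two bounds agree up to a
constant factor in the memory and a factor $O(1+\log B)$ in the time.
For the overlaps of Theorem \ref{main} both losses disappear.
\end{remark}

\section{Previous results}\label{prev}

For the densities of Theorem \ref{main}, the memoryless learner and
the learner with full memory take time of order $n$ if $\beta>0$, of
order $n\log n$ if $\beta=0$, and of order $n^{1/(1+\beta)}$ if
$\beta<0$ \cite{kr1,kr2}. The batch learner takes time of order
$n^{1/(1+\beta)}$ in all three cases \cite{rivin}. These results
concern particular algorithms.

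The closest lower bounds for arbitrary algorithms are of two kinds.
The first kind, due to Shamir \cite{shamir} and to Steinhardt and
Duchi \cite{sd}, concerns finding a biased coordinate among $n$
independent ones. It gives tradeoffs of the shape $TM\ge cn$. The
independence of the coordinates forces a sample to be very long, so in
our terms these results belong to the range in which the memory cannot
hold a single word.

The second kind begins with the theorem of Raz on parities
\cite{raz1}. It was extended to large families of problems by Raz
\cite{raz2}, by Moshkovitz and Moshkovitz \cite{mm}, by Beame, Oveis
Gharan and Yang \cite{boy}, and by Garg, Raz and Tal \cite{grt}. For
$n$ random Boolean hypotheses on $W\ge n$ points, \cite{grt} shows
that a learner needs either $\Omega(\log n\log W)$ bits or
$n^{\Omega(1)}$ examples. Remark \ref{labels} below gives
$n^{1-o(1)}$ examples for $o(\log n\log W)$ bits, when $W$ is a large
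power of $n$.

Among recent papers, \cite{fd} relates the constant in the memory
bound for parities to the exponent of the sample size, \cite{lpn}
finds the optimal dependence on noise, and \cite{hds} gives a general
framework for testing problems. Bounded memory in language learning in
the limit is studied in \cite{kmsv}. We know of no earlier result
which determines the tradeoff in the random overlap model.

Our proof adapts several known ideas. Lemma \ref{typical} counts
disjoint copies, as in the deletion method \cite{jr}. The cores are a
version of the presampling of Unruh \cite{unruh} and of the
decomposition into dense sources of \cite{glmwz}. Hellinger distance
is a standard tool in communication lower bounds; see \cite{jayram}.
The summation in Section \ref{lower} is modeled on the sewing lemmas
of rough path theory \cite{gub,le}. None of these papers is needed to
read the proof.

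\section{A general upper bound}\label{upper}

In this section we use only \eqref{overlap}, and no other consequence
of independence. Put
\[
k'=\min(B,\lfloor M/(4b)\rfloor),\qquad g=\lfloor M/100\rfloor\ge\ln n.
\]
The student stores the first $k'$ words, which takes at most $M/2$
bits. They determine the set $\mathcal A$ of those $i\ge1$ for which
$R_i$ contains all of them. He lists $\mathcal A$ in nondecreasing
order of $p_i$, and cuts the list into groups of $g$ concepts, the
last of which may be shorter.

The groups are \emph{admitted} one after another. An admitted concept
is \emph{active} until a later word refutes it. When $h$ groups have
been admitted, a concept of group $h'\le h$ has \emph{weight}
$\min(h-h'+1,g)$. On hearing a word, the student deletes the active
concepts which it refutes. He then admits the next group, provided
that the total weight of the active concepts would afterwards be at
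most $8g$. At time $T$ he names the active concept if there is exactly
one, and names $R_0$ otherwise.

\begin{lemma}
This student needs at most $M$ bits.
\end{lemma}
\begin{proof}
Given the stored words and $h$, the number of sets of admitted
concepts with total weight at most $8g$ is at most
\[
e^{8g}\prod_i\bigl(1+e^{-\mathrm{weight}(i)}\bigr)
\le\exp\Bigl(8g+g\sum_{j\ge1}e^{-j}+ne^{-g}\Bigr)\le e^{10g}.
\]
So $M/2+15g+\log_2(n+1)\le M$ bits suffice.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{general}]
Fix the target, and call the other concepts rivals. An admission at
most doubles the total weight and then adds $g$. The target has weight
at most $g$. Hence the next group is admitted whenever the active
rivals have total weight at most $2g$.

Let $\gamma(h)$ be the least $\gamma_i$ in group $h$. Between
admissions $h$ and $h+1$, each word refutes each active rival with
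probability at least $\gamma(h)/2$, by \eqref{size} and
\eqref{overlap}. By Markov's inequality, the wait exceeds $t$ words
with probability at most $4e^{-t\gamma(h)/2}$. Its mean is therefore
at most $C/\gamma(h)$.

If group $h+1$ is full, then $1/\gamma(h)$ is at most the average of
$1/\gamma_i$ over that group. This covers every wait except possibly
the last, for which $1/\gamma(h)\le2B$. A rival $i$ belongs to
$\mathcal A$ with probability at most $2p_i^{k'}$, and the target
contributes at most $2B$ to $\sum_{i\in\mathcal A}1/\gamma_i$. So the
mean time of the last admission is at most
\[
CB+\frac Cg\sum_{i=1}^n\frac{p_i^{k'}}{\gamma_i}
=CB+\frac Cg\sum_{j\ge k'}S_j .
\]
With probability at least $3/4$, that time is at most four times its
mean. After $5B$ further words, some rival is still active with
probability at most $2S_{5B}\le1/16$. Finally, if $k'=B$ then the last
sum is at most $B$, by \eqref{elem}.
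\end{proof}

\section{Independent concepts}\label{indep}

The lower bound needs one further property of the concept class. It
holds for all distributions $\nu$ at once, which is what allows the
student's program to depend on the class.

\begin{lemma}\label{typical}
With probability $1-o(1)$ the concepts have the following property.
Let $1\le j\le W^{1/100}$ and $d\ge0$. Let $\nu$ be a probability
distribution on $j$-tuples of distinct words, such that
\begin{itemize}
\item no tuple has probability greater than $e^dW^{-j}$;
\item no word occurs in a $\nu$-random tuple with probability greater
than $W^{-1/20}$.
\end{itemize}
Then
\[
\Phi(\nu):=\sum_{i=1}^n\Bigl(\sqrt{\nu(R_i^j)}-\sqrt{p_i^j}\Bigr)^2\le2d+1 .
\]
\end{lemma}

\begin{proof}
Let $h=\lceil W^{1/100}\rceil$. Call a list $U$ of $h$ tuples of
length $j$ \emph{disjoint} if its $hj$ words are distinct, and let
$\nu_U$ be its empirical distribution. For a fixed disjoint $U$ and
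random concepts, the numbers $h\,\nu_U(R_i^j)$ are independent
binomial variables with parameters $h$ and $p_i^j$.

A binomial variable with parameters $h,q$ takes the value $hx$ with
probability at most $e^{-h\,\mathrm{KL}(x\|q)}$, and the binary
relative entropy satisfies $\mathrm{KL}(x\|q)\ge(\sqrt x-\sqrt q)^2$.
Hence the mean of $e^{h\Phi(\nu_U)}$ is at most $(h+1)^n$. By Markov's
inequality, with probability at least $1-W^{-99/100}$ we have, for all
$j\le W^{1/100}$,
\begin{equation}\label{moment}
W^{-hj}\sum_{U\text{ disjoint}}e^{h\Phi(\nu_U)}\le W(h+1)^n .
\end{equation}

Fix concepts satisfying \eqref{moment}, and let $\nu$ be as in the
statement. Draw the $h$ tuples of $U$ independently from $\nu$. Then
$U$ fails to be disjoint with probability at most
$h^2jW^{-1/20}\le1/4$. Since $(\sqrt x-\sqrt q)^2\le(x-q)^2/q$ for
$q>0$, the mean of
\[
\sum_{i=1}^n\Bigl(\sqrt{\nu_U(R_i^j)}-\sqrt{\nu(R_i^j)}\Bigr)^2
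\]
is at most $n/h$. So with probability at least $1/2$ the list $U$ is
disjoint and
\[
\sqrt{\Phi(\nu_U)}\ge a:=\max\bigl(0,\sqrt{\Phi(\nu)}-2\sqrt{n/h}\bigr).
\]
No list has probability greater than $e^{hd}W^{-hj}$. Therefore
\eqref{moment} gives
\[
\tfrac12e^{ha^2}\le e^{hd}\,W(h+1)^n .
\]
As $n\le W^{1/1000}$, it follows that $a^2\le d+o(1)$, and hence that
$\sqrt{\Phi(\nu)}\le\sqrt d+o(1)$.
\end{proof}

We now fix a class which satisfies \eqref{overlap} and the conclusion
of Lemma \ref{typical}.

\section{What the student remembers}\label{cores}

Fix a deterministic student with $M\ge1$ bits who hears
$T\le W^{1/200}$ words, and put
\[
k=\lfloor4M/b\rfloor .
\]
In this section the words are uniform on $\mathcal W$, and every
random variable is a function of the stream $w=(w_1,\dots,w_T)$.

\subsection{Cores}
For $0\le s\le t\le T$, we reveal some of the words at positions in
$(s,t]$ by the following procedure. A \emph{history} $z$ consists of
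the values of $y_s$ and $y_t$, together with the list of pairs
$(v,w_v)$ revealed so far. Let $E_z$ be the event that the procedure
reaches $z$. Let $v\in(s,t]$ be an unrevealed position and let
$x\in\mathcal W$. The pair $(v,x)$ is \emph{heavy} at $z$ if
\[
\PP(w_v=x\mid E_z)>W^{-1/2}.
\]
We start with the empty list. If fewer than $k$ pairs have been
revealed and some pair $(v,w_v)$ is heavy, we reveal the one with the
least $v$ and continue. Otherwise we stop.

Let $Z_{st}$ be the final history. The \emph{core} $K_{st}$ is the set
of revealed positions, so that $|K_{st}|\le k$. Both are functions of
$y_s$ and $w_{s+1},\dots,w_t$. Below, a maximum over an empty set is
$0$.

\begin{lemma}\label{light}
We have
\[
\EE\max_{v\in(s,t]\setminus K_{st},\ x\in\mathcal W}
\PP(w_v=x\mid Z_{st})\le W^{-0.24}.
\]
\end{lemma}

\begin{proof}
Let $O$ be the event that $k$ pairs are revealed and some further pair
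$(v,w_v)$ is then heavy. At any history at most $TW^{1/2}$ pairs are
heavy. Given $y_s$, the words in $(s,t]$ are independent and uniform.
We sum over the $2^M$ values of $y_t$ and over the sequences of $k+1$
successively heavy pairs. Since $2^M\le W^{(k+1)/4}$, this gives
\[
\PP(O)\le2^M\bigl(TW^{1/2}\cdot W^{-1}\bigr)^{k+1}\le W^{-0.245}.
\]

The quantity to be bounded is $\sum_z\max_{v,x}\PP(Z_{st}=z,\ w_v=x)$.
If $(v,x)$ is not heavy at $z$, this probability is at most
$W^{-1/2}\PP(E_z)$. If it is heavy, the event is contained in
$O\cap\{Z_{st}=z\}$. The procedure visits at most $T+1$ histories, so
the sum is at most $(T+1)W^{-1/2}+\PP(O)$.
\end{proof}

\subsection{Forgetting the other words}
For a set $J$ of positions and $1\le i\le n$, put
\[
L_J(i)=\prod_{v\in J}\frac{\mathbf 1[w_v\in R_i]}{p_i}.
\]
Fix an integer $r\ge0$. For a random set $J$ with $|J|\le r$ and a
random variable $Y$, define a measure on pairs $(i,y)$ by
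\[
\rho_J^Y(i,y)=p_i^r\,\EE\bigl[L_J(i)\,\mathbf 1[Y=y]\bigr].
\]
Informally, this is the joint law of the target and of $Y$ when only
the words in $J$ are required to refer to the target.

For finite measures we use the Hellinger distance
$H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2$. It does not increase
when both measures are pushed forward by the same map. The triangle
inequality shows that
\begin{equation}\label{h1}
\bigl|\sqrt{\rho(\psi)}-\sqrt{\rho'(\psi)}\bigr|\le H(\rho,\rho')
\qquad(0\le\psi\le1).
\end{equation}
Writing
$\rho'-\rho=2\sqrt\rho\,(\sqrt{\rho'}-\sqrt\rho)+(\sqrt{\rho'}-\sqrt\rho)^2$,
we also get
\begin{equation}\label{h2}
|\rho(\psi)-\rho'(\psi)|\le2\sqrt{\rho(\psi^2)}\,H(\rho,\rho')+H(\rho,\rho')^2
\qquad(|\psi|\le1).
\end{equation}

\begin{lemma}\label{forget}
Let $0\le q\le3$ and $0=t_0\le t_1\le\dots\le t_q\le T$. Put
\[
Y=(y_{t_1},\dots,y_{t_q}),\qquad K=K_{t_0t_1}\cup\dots\cup K_{t_{q-1}t_q}.
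\]
Let $J\supseteq K$ be a random set of at most $r$ positions which
takes at most $2^M$ different values. Then
\[
H(\rho_J^Y,\rho_K^Y)\le\eta:=C_0\sqrt M,
\]
where $C_0$ is an absolute constant. (For $q=0$, the variable $Y$ is
constant and $K$ is empty.)
\end{lemma}

\begin{proof}
Let $Z=(Z_{t_0t_1},\dots,Z_{t_{q-1}t_q})$. It determines $Y$, the set
$K$, and the words at the positions in $K$. Each history records its
initial and final states. So specifying $Z$ imposes a separate
condition on the words of each interval $(t_{a-1},t_a]$, and none on
the words after $t_q$. The words of each interval therefore have the
same law given $Z$ as given the history of that interval alone. By
Lemma \ref{light},
\begin{equation}\label{lightZ}
\EE\max_{v\notin K,\ x}\PP(w_v=x\mid Z)\le3W^{-0.24}+W^{-1}\le W^{-1/5}.
\end{equation}

Partition the streams into \emph{cells} according to the value of $Z$,
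the value of $j=|J\setminus K|$, and whether or not the stream has a
repeated word. Since $W^k\le2^{4M}$, each history takes at most
$2^{2M}(TW+1)^k\le2^{10M}$ values. So there are at most $2^{CM}$
cells, and the number $\Lambda$ of possible values of $J\setminus K$
is also at most $2^{CM}$.

Call a cell $\Gamma$ \emph{good} if its streams have no repeated word
and $\PP(w_v=x\mid\Gamma)\le W^{-1/10}$ for all $v\notin K$ and all
$x$. Each value of $Z$ gives at most $T+1$ cells without repeated
words. By \eqref{lightZ} and Markov's inequality, the bad cells have
total probability at most
\[
T^2/W+(T+1)W^{-1/10}\le1/n .
\]

Since $Y$ is constant on cells, it suffices to bound the distance
between the corresponding measures on pairs $(i,\Gamma)$. Both give
mass at most $\PP(\Gamma)$ to $(i,\Gamma)$. So the bad cells together
contribute at most $1$ to the squared distance.

On a good cell $\Gamma$, let $\nu$ be the conditional law of the tuple
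$(w_v)_{v\in J\setminus K}$. The two masses of $(i,\Gamma)$ are
\[
\theta_i\,\PP(\Gamma)\,\nu(R_i^j)\qquad\text{and}\qquad
\theta_i\,\PP(\Gamma)\,p_i^j,
\]
where $\theta_i=p_i^{r-j}L_K(i)\le1$ is constant on $\Gamma$. They are
equal if $j=0$. Otherwise, a given word occurs in a $\nu$-random tuple
with probability at most $TW^{-1/10}\le W^{-1/20}$. Summing over the
possible values of $J\setminus K$ shows that a given tuple has
probability at most $\Lambda W^{-j}/\PP(\Gamma)$. By Lemma
\ref{typical}, the good cells contribute at most
\[
\sum_\Gamma\PP(\Gamma)\Bigl(2\ln\frac{\Lambda}{\PP(\Gamma)}+1\Bigr)
\le2\ln\Lambda+2\ln(\text{number of cells})+1\le CM.\qedhere
\]
\end{proof}

\section{The lower bound}\label{lower}

The next theorem says that, up to a controlled error, the final state
of any student tells no more about the target than its $k$ core words
do. We keep the notation of Section \ref{cores}.

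\begin{theorem}\label{sewing}
Let $\ell\ge1$ be an integer such that $T/\ell\in\{1,2,4,\dots\}$, and
let $r=\ell+5k$. For every function $F(i,y)$ with values in $[0,1]$,
the numbers
\[
X=\sum_{i=1}^np_i^r\,\EE_iF(i,y_T),\qquad
X^*=\sum_{i=1}^np_i^r\,\EE\bigl[L_{K_{0T}}(i)F(i,y_T)\bigr]
\]
satisfy $\bigl|\sqrt X-\sqrt{X^*}\bigr|\le C\sqrt{MT/\ell}$.
\end{theorem}

\begin{proof}
Let $F_t(i,y)$ be the mean of $F(i,y_T)$ when the student is started
in state $y$ at time $t$ and then hears uniform words from $R_i$. This
is defined for all states $y$. We abbreviate $F_t(i,y_t)$ to $F_t$.

Bisect $(0,T]$ repeatedly until the intervals have length $\ell$. This
gives a binary tree with root $I_0=(0,T]$ and $T/\ell$ leaves. For an
interval $I=(s,t]$ of the tree, put
\[
\mu_I=\rho^{(y_s,y_t)}_{K_{0s}\cup K_{st}}
\]
and define
\begin{align*}
A(I)&=\sup_{|\varphi|\le1}\bigl|\mu_I\bigl(\varphi(i,y_s)(F_t-F_s)\bigr)\bigr|,&
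G(I)&=\mu_I(F_t^2-F_s^2),\\
D(I)&=\mu_I\bigl((F_t-F_s)^2\bigr)^{1/2},&
e(I)&=8\eta D(I)+4\eta^2 .
\end{align*}
Thus $A(I)$ measures how far $F$ is from being a martingale under
$\mu_I$. Since $(F_t-F_s)^2=F_t^2-F_s^2-2F_s(F_t-F_s)$, we have
\begin{equation}\label{DGA}
D(I)^2\le G(I)+2A(I).
\end{equation}
The integrands in $A(I)$ and $G(I)$ have absolute value at most
$\min(1,2|F_t-F_s|)$. So \eqref{h2} gives the following rule.

\smallskip
\noindent$(*)$ \emph{Replacing $\mu_I$ by a measure within Hellinger
distance $2\eta$ changes each of these integrals by at most $e(I)$.}
\smallskip

In each use of Lemma \ref{forget} below, $J$ is a union of at most
five cores and at most one fixed leaf. Hence $|J|\le r$, and $J$ takes
at most $(T+1)^{5k}\le2^M$ values, as required.

\medskip\noindent\emph{Step 1: the leaves.}
Let $I=(s,t]$ be a leaf, and take $J=K_{0s}\cup I$. By Lemma
\ref{forget}, the measure $\rho_J^{(y_s,y_t)}$ is within $\eta$ of
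$\mu_I$. The factor $L_{K_{0s}}(i)$ depends only on $w_1,\dots,w_s$.
The factor $L_I(i)$ makes the words in $I$ independent and uniform on
$R_i$, up to a normalizing constant depending only on $i$. So
$\varphi(i,y_s)(F_t-F_s)$ has integral zero under
$\rho_J^{(y_s,y_t)}$, and $(*)$ gives
\begin{equation}\label{leaf}
A(I)\le e(I).
\end{equation}

\medskip\noindent\emph{Step 2: joining two intervals.}
Let $I=(s,t]$ have the children $I'=(s,u]$ and $I''=(u,t]$. Put
\[
Y=(y_s,y_u,y_t),\qquad K=K_{0s}\cup K_{su}\cup K_{ut},\qquad
J=K\cup K_{st}\cup K_{0u},
\]
and let $\rho=\rho_K^Y$. By Lemma \ref{forget} with $q=3$, the measure
$\rho_J^Y$ is within $\eta$ of $\rho$. By the same lemma with $q=2$,
the marginals of $\rho_J^Y$ on $(i,y_s,y_t)$, $(i,y_s,y_u)$ and
$(i,y_u,y_t)$ are within $\eta$ of $\mu_I$, $\mu_{I'}$ and $\mu_{I''}$
respectively. So the three marginals of $\rho$ are within $2\eta$ of
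these measures.

The core $K_{ut}$ and the state $y_t$ depend only on $y_u$ and the
words in $(u,t]$. Hence $\rho$ is the product of a function of
$(i,y_s,y_u)$ and a function of $(i,y_u,y_t)$. Given $\varphi(i,y_s)$
with $|\varphi|\le1$, let $\varphi'(i,y_u)$ be its conditional mean
under $\rho$ given $(i,y_u)$. Then $|\varphi'|\le1$, and the product
structure gives
\[
\rho\bigl(\varphi\,(F_t-F_s)\bigr)
=\rho\bigl(\varphi\,(F_u-F_s)\bigr)+\rho\bigl(\varphi'\,(F_t-F_u)\bigr).
\]
Also $F_t^2-F_s^2=(F_u^2-F_s^2)+(F_t^2-F_u^2)$. Applying $(*)$ to each
term, we obtain
\begin{align}
A(I)-A(I')-A(I'')&\le e(I)+e(I')+e(I''),\label{joinA}\\
|G(I)-G(I')-G(I'')|&\le e(I)+e(I')+e(I'').\label{joinG}
\end{align}

\medskip\noindent\emph{Step 3: summing over the tree.}
Let $\mathcal E$ be the sum of $e(I)$ over all intervals of the tree,
and let $\mathcal L$ be any level. We sum \eqref{leaf} and
\eqref{joinA} from the leaves up to $\mathcal L$, and \eqref{joinG}
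from the root down to $\mathcal L$. In either sum each $e(I)$ occurs
at most twice. Since $G(I_0)\le\mu_{I_0}(F_T)=X^*$, we get
\begin{equation}\label{levels}
\sum_{I\in\mathcal L}A(I)\le2\mathcal E,\qquad
\sum_{I\in\mathcal L}G(I)\le X^*+2\mathcal E .
\end{equation}
By \eqref{DGA}, $\sum_{I\in\mathcal L}D(I)^2\le X^*+6\mathcal E$.

The levels contain $T/\ell,\ T/(2\ell),\ \dots,\ 1$ intervals. Apply
the Cauchy--Schwarz inequality on each level and sum the geometric
series. With $\xi=\eta\sqrt{T/\ell}$, the result is
\[
\mathcal E\le32\,\xi\sqrt{X^*+6\mathcal E}+8\xi^2 .
\]
As $\mathcal E$ is finite, this implies
$\mathcal E\le C(\xi\sqrt{X^*}+\xi^2)$. By \eqref{levels} at the root,
\[
|\mu_{I_0}(F_0)-X^*|\le A(I_0)\le C(\xi\sqrt{X^*}+\xi^2).
\]
Considering separately the cases $\sqrt{X^*}\ge\xi$ and
$\sqrt{X^*}<\xi$, we conclude that
$\bigl|\sqrt{\mu_{I_0}(F_0)}-\sqrt{X^*}\bigr|\le C\xi$.

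Finally, $F_0=\EE_iF(i,y_T)$ depends only on $i$. Lemma \ref{forget}
with $q=0$ and $J=K_{0T}$, together with \eqref{h1}, gives
$\bigl|\sqrt{\mu_{I_0}(F_0)}-\sqrt X\bigr|\le\eta\le\xi$.
\end{proof}

\begin{corollary}\label{key}
Suppose that a randomized student with $M\ge1$ bits hears
$T\le W^{1/300}$ words, and answers correctly with probability
$\sigma_i$ when the target is $R_i$. Then for every integer $\ell$
with $1\le\ell\le T$,
\[
\sum_{i=1}^n\sigma_i\,p_i^{\,\ell+\lfloor20M/b\rfloor}\le\frac{CMT}{\ell}.
\]
\end{corollary}

\begin{proof}
By linearity we may assume that the student is deterministic. Let him
ignore fewer than $T$ additional words, so that $T/\ell$ becomes a
power of two. Let $F(i,y)$ be $1$ if the answer in state $y$ is $R_i$,
and $0$ otherwise. Each state gives only one answer, and
$p_i^rL_{K_{0T}}(i)\le1$. Hence $X^*\le1$ in Theorem \ref{sewing}, and
so $X\le CMT/\ell$. It remains to note that $5k\le\lfloor20M/b\rfloor$.
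\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{general}]
Let $T=N(M)$. We may assume that $T\le W^{1/300}$, since $B$ and all
the numbers $\ell S_\ell\le\sum_jS_j$ are at most $W^{1/300}$.

When the target is $R_0$, the student answers $R_i$ with probability
at least $\frac23(|R_i|/W)^T$. Summed over $i\ge1$, these
probabilities are at most $1/3$. By \eqref{overlap} it follows that
$S_T\le0.7$. By \eqref{elem} we have $S_{2T}\le1/2$, so that $B\le2T$.

For $\ell\le T$, Corollary \ref{key} gives
$\ell\,S_{\ell+\lfloor20M/b\rfloor}\le CMT$. For $\ell>T$,
\eqref{elem} gives $\ell S_\ell\le\ell\,(0.7)^{\ell/T}\le CT$.
\end{proof}

\begin{remark}\label{labels}
Corollary \ref{key} also holds for labeled examples, the setting of
\cite{grt}. Let $\mathcal W=\mathcal X\times\{0,1\}$, and let
$R_1,\dots,R_n$ be the graphs of independent uniformly random Boolean
functions on $\mathcal X$, so that $p_i=1/2$. In Lemmas \ref{typical}
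and \ref{forget}, count two words as repeated when their first
coordinates agree. This at most doubles the probabilities of
repetition, and changes nothing else. So, under \eqref{size} and with
probability $1-o(1)$, every learner with $M$ bits which identifies a
uniformly chosen one of these hypotheses with probability $2/3$ needs
at least $c\,n\,2^{-20M/b}/M$ examples.
\end{remark}

\section{Random overlaps}\label{random}

We now prove Theorem \ref{main}. Put $\alpha=1+\beta$. In this section
constants may depend on $f$ and $\delta$. With probability tending to
$1$, all $p_i\ge n^{-2}$ and all $\gamma_i\ge n^{-2/\alpha}$. Then
\eqref{size} holds for $W\ge n^C$.

The mean of $S_j$ is $nm_j$, where $m_j$ is the $j$-th moment of $f$.
So the sum in Theorem \ref{general} is on average $n$ times a tail of
the series which defines the moment zeta function
$\zeta_{\mathcal F}(s)=\sum_jm_j^s$ of \cite{rivin} at $s=1$. We need
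estimates which hold for all $j$ at once.

\begin{lemma}\label{moments}
For large $n$, with probability at least $1-\delta/2$,
\[
S_j\le Cnj^{-\alpha}\quad(j\ge1),\qquad
S_j\ge cnj^{-\alpha}\quad(1\le j\le cn^{1/\alpha}).
\]
In particular, $B$ is then of order $n^{1/\alpha}$.
\end{lemma}

\begin{proof}
Let $V(x)$ be the number of $i$ with $\gamma_i\le x$. It is binomial,
with mean of order $nx^\alpha$ for $0<x\le1$. Apply Chebyshev's
inequality at the dyadic points of $[C_1n^{-1/\alpha},1]$. If $C_1$ is
large, then with probability at least $1-\delta/4$ the value of $V$ is
within a factor two of its mean at all these points. If $c_1$ is
small, then $V(c_1n^{-1/\alpha})=0$ with probability at least
$1-\delta/4$. By monotonicity, $V(x)\le Cnx^\alpha$ for all $x>0$, and
$V(x)\ge cnx^\alpha$ for $2C_1n^{-1/\alpha}\le x\le1$. The lemma now
follows from
\[
\tfrac12V\bigl(1/(2j)\bigr)\le S_j\le\sum_{i=1}^ne^{-j\gamma_i}
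=\int_0^\infty je^{-jx}V(x)\,dx.\qedhere
\]
\end{proof}

\subsection{The case $\alpha>1$}
By Lemma \ref{moments} and $S_0=n$, we have
$\sum_{j\ge a}S_j\le Cn(1+a)^{-\beta}$ for every integer $a\ge0$. With
Theorem \ref{general}, this gives the upper bound.

For the lower bound, put $a=\lfloor20M/b\rfloor$ and $\ell=a+1$. If
$2a+1\le cn^{1/\alpha}$, then $\ell S_{\ell+a}\ge c'n(1+a)^{-\beta}$.
Otherwise $n(1+a)^{-\beta}\le Cn^{1/\alpha}$, and the term $B$ alone
gives the required bound.

\subsection{The case $\alpha\le1$}
The lower bound is $cB$. For the upper bound, \eqref{elem} and Lemma
\ref{moments} give
\[
\sum_{j\ge0}S_j\le n+Cn\sum_{1\le j<B}j^{-\alpha}+B .
\]
This is $O(n\log n)$ if $\alpha=1$, and $O(n^{1/\alpha})$ if
$\alpha<1$. Since $M\ge\log n$, Theorem \ref{general} gives
$N(M)\le Cn^{1/\alpha}$ in both cases. This completes the proof of
Theorem \ref{main}. \qed

\section{The learners compared}\label{compare}

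For $\beta\le0$, a student with $O(\log n)$ bits is already as fast as
the batch learner, and further memory can gain only a constant factor.

For $\beta>0$, Theorem \ref{main} shows that the memory needed to come
within a sufficiently large constant factor of the batch time is of
order
\[
\min\Bigl(n^{\beta/(1+\beta)},\ n^{\beta/(1+\beta)^2}\,b^{\beta/(1+\beta)}\Bigr).
\]
For a vocabulary of polynomial size, the exponent of $n$ is therefore
$\beta/(1+\beta)^2$. This never exceeds $1/4$, and equals $1/4$ at
$\beta=1$. In that case the batch learner records about $\sqrt n$
words, while the learner with full memory uses $n$ bits and still
takes time of order $n$. The optimal student takes time of order
$\sqrt n$ with about $n^{1/4}\sqrt{\log n}$ bits, and no student does
so with a smaller order of memory.

Finally, let all overlaps equal $p\ge1/2$, and write $\gamma=1-p$.
Theorem \ref{general}, with $\ell=\lceil1/\gamma\rceil$, gives
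\[
\frac c\gamma\Bigl(\log n+\frac nM\,p^{20M/b}\Bigr)\le N(M)\le
\frac C\gamma\Bigl(\log n+\frac nM\,p^{M/(4b)}\Bigr).
\]
This determines the tradeoff up to constant factors in the time and in
the memory. We have not found the best constant in the exponent of
$p$, nor removed the factor $\log B$ in Remark \ref{gap} for arbitrary
overlaps. Neither gap affects Theorem \ref{main}.

\end{document}
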